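# An Exchange Proof of a Moreau–Rockafellar Type Theorem for Convex Set Functions

Claude

*Autonomous unpublished manuscript*

Suppose that $F_1,\dots,F_n$ are set functions on an atomless finite measure space which are finite at $\varnothing$ and satisfy the convexity inequality along every Morris sequence. A short proof is given of the formula of Lai and Lin, $\partial(F_1+\cdots+F_n)(\Omega)=\partial F_1(\Omega)+\cdots+\partial F_n(\Omega)$, without their hypotheses of a common domain, continuity, and a relative interior point. Two examples show that the formula can fail, even under those hypotheses, if finiteness at $\varnothing$ is dropped or if convexity is required along only one Morris sequence, as in the printed definition of Lai and Lin.

## 1. Introduction

Fix a finite measure space $(X,\Gamma,\mu)$ without atoms and two convex set functions $F_1,F_2:\Gamma\to\mathbb R\cup\{\infty\}$ which are finite at $\varnothing$. A set $\Omega$ solves the problem

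$$\text{Minimize } F_1(\Lambda)+F_2(\Lambda),\qquad \Lambda\in\Gamma,$$

exactly when $0\in\partial(F_1+F_2)(\Omega)$. To express this condition through $F_1$ and $F_2$ separately, one needs the formula

$$\partial(F_1+F_2)(\Omega)=\partial F_1(\Omega)+\partial F_2(\Omega).\tag{1}$$

Convexity in this setting goes back to Morris [7]. Fenchel duality was studied by Lai, Yang, and Hwang [4], and multiobjective programs and epigraphs by Chou, Hsia, and Lee [1, 2]. In [3, Theorem 6], Lai and Lin state (1) when $F_1$ is $w^*$-continuous and the two functions have a common convex domain whose $w^*$-closure has a relative interior point. They extend the functions to that closure, invoke results of [2] on closures and relative interiors of epigraphs, and separate two convex subsets of $\mathbb R\times L^\infty$ by a nonvertical hyperplane. They take its slope in $L^1$, although separation in the norm topology provides only an element of $(L^\infty)^*$. We know of no other proof.

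One point in the statement needs correction. Definition 2 of [3], as printed, asks for the convexity inequality along *some* Morris sequence. With that wording the theorem is false (Example 1). The arguments of [3] use the inequality along *every* Morris sequence, both in Proposition 1 there and in the assertion that epigraphs are convex, and this is the meaning we adopt. From the standing assumption $F(\varnothing)=0$ of [3] we keep only finiteness at $\varnothing$, which cannot be dropped (Example 2).

Under these two conventions we prove (1) with no further hypothesis. The functions are never extended beyond $\Gamma$. Exchanging pieces of sets decreases a sum of squares, and this gives the inequality needed for the algebraic Hahn–Banach theorem. The Radon–Nikodym theorem then produces the subgradient in $L^1$.

The sublinear functional we use is the usual one for sandwich theorems (cf. Mazur and Orlicz [6]), and deducing countable additivity from continuity of a bounding set function is familiar from Schmeidler [9]. The exchange resembles the coupling of two Markov chains by a common coin. It also resembles the uncrossing of submodular functions, for which Lovász [5, Section 4.3 and Theorem 5.1] proves a related separation theorem.

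## 2. Definitions and Elementary Properties of Set Functions

Sets and functions which agree almost everywhere are identified. We write $\langle u,g\rangle=\int ug\,d\mu$ and $\|u\|^2=\langle u,u\rangle$, and $w^*$ refers to the weak\* topology of $L^\infty$. Since $\mu$ is atomless, every measurable set can be cut into two parts of equal measure.

A *Morris sequence* for $(\Omega,\Lambda,\lambda)\in\Gamma\times\Gamma\times[0,1]$ is a sequence $V_n=\Omega_n\cup\Lambda_n\cup(\Omega\cap\Lambda)$, where $\Omega_n,\Lambda_n\in\Gamma$ and

$$\chi_{\Omega_n}\xrightarrow{w^*}\lambda\chi_{\Omega\setminus\Lambda},\qquad \chi_{\Lambda_n}\xrightarrow{w^*}(1-\lambda)\chi_{\Lambda\setminus\Omega}.$$

The overlaps of the three parts of $V_n$ have measure tending to $0$, so $\chi_{V_n}\xrightarrow{w^*}\lambda\chi_\Omega+(1-\lambda)\chi_\Lambda$.

**Definition 1.** A function $F:\Gamma\to\mathbb R\cup\{\infty\}$ is *convex* if

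$$\limsup F(V_n)\le\lambda F(\Omega)+(1-\lambda)F(\Lambda)\tag{2}$$

whenever $\Omega,\Lambda$ belong to $\operatorname{Dom}F=\{F<\infty\}$, $\lambda\in[0,1]$, and $\{V_n\}$ is a Morris sequence for $(\Omega,\Lambda,\lambda)$.

Subsequences of Morris sequences are Morris sequences, so this says precisely that the epigraph of $F$ is convex in the sense of [3, Definition 3]. Sums of convex set functions are convex, and so is $A\mapsto a+\langle\chi_A,f\rangle$ for $a\in\mathbb R$ and $f\in L^1$.

**Definition 2.** For $F\not\equiv\infty$, the *subdifferential* $\partial F(\Omega)$ consists of the $f\in L^1$ such that

$$F(\Lambda)\ge F(\Omega)+\langle\chi_\Lambda-\chi_\Omega,f\rangle\qquad\text{for all }\Lambda\in\Gamma.$$

In particular, it is empty when $F(\Omega)=\infty$.

We need two kinds of Morris sequences. The first is the one used in [3, Proposition 1].

**Proposition 1.** *If $F$ is convex and finite at $\varnothing$ and at $\Omega$, and $\mu(\Omega_n\triangle\Omega)\to0$, then $\limsup F(\Omega_n)\le F(\Omega)$.*

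*Proof.* The sequence $\{\Omega_n\}$ is a Morris sequence for $(\Omega,\varnothing,1)$, with $\Lambda_n=\varnothing$. Q.E.D.

For the second, let $M(A,C,R)=\{\chi_A+\chi_C+\chi_R\ge2\}$. Checking the three possible values of $\chi_A+\chi_C$ gives

$$\chi_{M(A,C,R)}+\chi_{M(A,C,R^c)}=\chi_A+\chi_C.\tag{3}$$

**Proposition 2.** *There are sets $R_n$ such that, for all $A,C\in\Gamma$, both $M(A,C,R_n)$ and $M(A,C,R_n^c)$ are Morris sequences for $(A,C,\frac12)$.*

*Proof.* Bisect $X$ repeatedly, and let $R_n$ consist of one half of each set bisected at the $n$th stage. The Rademacher functions $2\chi_{R_n}-1$ are orthogonal and uniformly bounded. By Bessel's inequality and the density of $L^2$ in $L^1$, they tend weak\* to $0$. Thus $\chi_{R_n}$ and $\chi_{R_n^c}$ tend weak\* to $\frac12$. It remains to note that

$$M(A,C,R)=((A\setminus C)\cap R)\cup((C\setminus A)\cap R)\cup(A\cap C).$$

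Q.E.D.

## 3. The Moreau–Rockafellar Theorem

**Theorem 3.** *Let $F_1,F_2:\Gamma\to\mathbb R\cup\{\infty\}$ be convex in the sense of Definition 1 and finite at $\varnothing$. Then*

$$\partial(F_1+F_2)(\Omega)=\partial F_1(\Omega)+\partial F_2(\Omega)\qquad\textit{for all }\Omega\in\Gamma.$$

The proof rests on one lemma.

**Lemma 4.** *Let $G_1,G_2$ be convex and finite at $\varnothing$, with $G_1+G_2\ge0$ and $G_1(\Omega)=G_2(\Omega)=0$. Put*

$$Z=\{(\chi_A-\chi_B,\ r):\ A,B\in\Gamma,\ r\in\mathbb R,\ G_1(A)+G_2(B)<r\}.$$

(i) *For each $\eta>0$ there is $\delta>0$ such that $(u,\eta)\in Z$ for every measurable $u:X\to\{-1,0,1\}$ with $\|u\|^2<\delta$.*

(ii) *If $(u,r),(v,s)\in Z$, then there are $(u',\frac{r+s}2),(v',\frac{r+s}2)\in Z$ with $u'+v'=u+v$ and $u'v'\ge0$.*

(iii) *If $(u_1,r_1),\dots,(u_N,r_N)\in Z$ and $\sum u_i=0$, then $\sum r_i\ge0$.*

*Proof.* (i) We have $u=\chi_A-\chi_B$ with

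$$A=(\Omega\cap\{u=0\})\cup\{u=1\},\qquad B=(\Omega\cap\{u=0\})\cup\{u=-1\}.$$

Both sets differ from $\Omega$ by measure at most $\|u\|^2$. Apply Proposition 1.

(ii) Let $(u,r)$ come from the sets $A,B$ and $(v,s)$ from $C,D$. Put

$$u'=\chi_{M(A,C,R_n)}-\chi_{M(B,D,R_n)},\qquad v'=\chi_{M(A,C,R_n^c)}-\chi_{M(B,D,R_n^c)}.$$

By Proposition 2 and (2), both $(u',\frac{r+s}2)$ and $(v',\frac{r+s}2)$ lie in $Z$ for large $n$. By (3), $u'+v'=u+v$. Finally, $u'$ and $v'$ are both nonnegative where $\chi_A+\chi_C\ge\chi_B+\chi_D$, and both nonpositive elsewhere.

(iii) Fix $\eta>0$, take $\delta$ from (i), and let $d=\sum\|u_i\|^2$. Suppose that $d>0$. Since

$$0=\Big\|\sum u_i\Big\|^2=d+\sum_{i\ne j}\langle u_i,u_j\rangle,$$

there are $i\ne j$ with $\langle u_i,u_j\rangle\le-d/N^2$. Replace these two terms by the two given by (ii). This changes neither $\sum u_i$ nor $\sum r_i$, and

$$\|u_i'\|^2+\|u_j'\|^2\le\|u_i'+u_j'\|^2=\|u_i+u_j\|^2\le\|u_i\|^2+\|u_j\|^2-2d/N^2.$$

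So the new value of $d$ is at most $(1-2/N^2)d$. After finitely many exchanges we may therefore assume that $d<\delta$.

Now $(-u_i,\eta)\in Z$ for each $i$, by (i). Apply (ii) to $(u_i,r_i)$ and $(-u_i,\eta)$. The relations $u'+v'=0$ and $u'v'\ge0$ force $u'=0$, so $(0,\frac{r_i+\eta}2)\in Z$. Since $G_1+G_2\ge0$, this gives $r_i>-\eta$. Hence $\sum r_i>-N\eta$, and $\eta$ was arbitrary. Q.E.D.

*Proof of Theorem 3.* Adding two subgradient inequalities gives the inclusion $\supset$. Conversely, let $f\in\partial(F_1+F_2)(\Omega)$. Then $F_1(\Omega)$ and $F_2(\Omega)$ are finite, and Lemma 4 applies to

$$G_1(A)=F_1(A)-F_1(\Omega)-\langle\chi_A-\chi_\Omega,f\rangle,\qquad G_2(A)=F_2(A)-F_2(\Omega).$$

For a real simple function $w$, define

$$p(w)=\inf\Big\{\sum t_ir_i:\ w=\sum t_iu_i,\ t_i>0,\ (u_i,r_i)\in Z\Big\},$$

the sums being finite. Every measurable set is a finite disjoint union of sets of arbitrarily small measure, so $p(w)<\infty$ by Lemma 4(i).

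If $\sum t_iu_i=0$, then $\sum t_ir_i\ge0$. For rational $t_i$ this follows from Lemma 4(iii) on clearing denominators and repeating terms. The general case follows by approximation: the condition $\sum t_iu_i=0$ is a finite system of linear equations in the $t_i$ with coefficients $0,\pm1$, so its rational solutions are dense among its real solutions.

Consequently $p(0)=0$ and $p(w)\ge-p(-w)>-\infty$. Thus $p$ is a real-valued sublinear functional, and the Hahn–Banach theorem gives a linear functional $\ell\le p$ on the simple functions. In particular, $\ell(u)\le r$ for all $(u,r)\in Z$.

Lemma 4(i), applied to $u=\pm\chi_E$, shows that $\ell(\chi_E)\to0$ as $\mu(E)\to0$. So the additive function $E\mapsto\ell(\chi_E)$ is countably additive and absolutely continuous. By the Radon–Nikodym theorem it has a density $g\in L^1$, and then

$$\langle\chi_A-\chi_B,g\rangle\le G_1(A)+G_2(B)\qquad\text{for all }A,B\in\Gamma.$$

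Taking $B=\Omega$ gives $f+g\in\partial F_1(\Omega)$, and taking $A=\Omega$ gives $-g\in\partial F_2(\Omega)$. Their sum is $f$. Q.E.D.

Both hypotheses of Theorem 3 are preserved by sums, so induction gives the following.

**Corollary 5.** *If $F_1,\dots,F_n$ are convex in the sense of Definition 1 and finite at $\varnothing$, then*

$$\partial(F_1+\cdots+F_n)(\Omega)=\partial F_1(\Omega)+\cdots+\partial F_n(\Omega)\qquad\textit{for all }\Omega\in\Gamma.$$

*Remark.* Under the conventions described in Section 1, these results contain Theorem 6 and Corollary 7 of [3].

## 4. Counterexamples under Weaker Conventions

This section is not needed for the proof above. It shows that neither convention can be omitted, even if one restores all the other hypotheses of [3, Theorem 6]:

(a) $F_1$ and $F_2$ have a common domain $\mathscr S$, and every Morris sequence for two members of $\mathscr S$ has a subsequence in $\mathscr S$.

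(b) $F_1(\Omega_n)\to F_1(\Omega)$ whenever $\Omega_n,\Omega\in\mathscr S$ and $\chi_{\Omega_n}\xrightarrow{w^*}\chi_\Omega$.

(c) The $w^*$-closure of $\{\chi_A:A\in\mathscr S\}$ has a relative interior point for the norm of $L^\infty$.

The convergence of sets in (b) is equivalent to $\mu(\Omega_n\triangle\Omega)\to0$, as one sees by testing against $1-2\chi_\Omega$. In both examples $\mathscr S$ is dense in $\Gamma$ for this convergence. Hence (c) holds, because the $w^*$-closure of $\{\chi_A:A\in\Gamma\}$ is $\{h\in L^\infty:0\le h\le1\}$ [2, Corollary 3.6].

**Example 1** (one Morris sequence is not enough). The construction is modeled on the decomposition of the identity into two narrow operators, due to Plichko and Popov [8].

Let $X=[0,1]^{\mathbb N}$ with product Lebesgue measure. Let $E_k$ be the conditional expectation given $x_1,\dots,x_k$, with $E_0$ the mean. The operators $D_k=E_k-E_{k-1}$ are mutually orthogonal projections in $L^2$. Put

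$$P_1=\sum_{k\text{ odd}}D_k,\qquad P_2=I-P_1,\qquad F_i(A)=\|P_i\chi_A\|^2.$$

Then $F_i(\varnothing)=0$, and (a)–(c) hold with $\mathscr S=\Gamma$.

Given $(A,B,\lambda)$, let $S_n=\{x_n\le\lambda\}$ and $s_n=\chi_{S_n}-\lambda$. The $s_n$ are orthogonal and uniformly bounded, so they tend weak\* to $0$. Hence $V_n=(A\cap S_n)\cup(B\setminus S_n)$ is a Morris sequence for $(A,B,\lambda)$, and

$$\chi_{V_n}=h+ws_n,\qquad\text{where }h=\lambda\chi_A+(1-\lambda)\chi_B,\quad w=\chi_A-\chi_B.$$

The function $(E_{n-1}w)s_n$ lies in the range of $D_n$, and its $L^2$-distance from $ws_n$ tends to $0$. Therefore $F_1(V_n)\to\|P_1h\|^2$ along even $n$, and $F_2(V_n)\to\|P_2h\|^2$ along odd $n$. Since $\|P_ih\|^2\le\lambda F_i(A)+(1-\lambda)F_i(B)$, each $F_i$ satisfies (2) along some Morris sequence.

We have $F_1+F_2=\mu$, so $1\in\partial(F_1+F_2)(\varnothing)$. But if $g_i\in\partial F_i(\varnothing)$ and $S=\{x_1\le\frac12\}$, then

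$$\int g_1\,d\mu\le F_1(X)=0,\qquad\int g_2\,d\mu\le F_2(S)+F_2(S^c)=\tfrac12.$$

Thus $g_1+g_2\ne1$, and (1) fails.

*Remark.* For $\lambda=\frac12$, the values $F_1(S_n)$ alternate between $\frac14$ and $0$, while $\chi_{S_n}\xrightarrow{w^*}\frac12$. So $F_1$ has no $w^*$-continuous extension to the closure of its domain, contrary to [3, Proposition 3(iii)].

**Example 2** (finiteness at $\varnothing$ cannot be dropped). Let $X=(0,1]$ with Lebesgue measure. For $k\ge1$ put $I_k=(2^{-k},2^{1-k}]$ and $t_k(A)=2^k\mu(I_k\setminus A)$. Let $\mathscr S$ consist of the sets $A$ with $t_k(A)=0$ for all large $k$. Define

$$F_1(A)=-\sum_k\min\{t_k(A),2^{-k}\},\qquad F_2(A)=\sum_kt_k(A)\qquad\text{for }A\in\mathscr S,$$

and let $F_1=F_2=\infty$ elsewhere.

Every term of a Morris sequence for $A,B\in\mathscr S$ contains $A\cap B$. So the sequence lies in $\mathscr S$, and only a fixed finite set of the $t_k$ can be nonzero on it. Since $t_k(V_n)\to\lambda t_k(A)+(1-\lambda)t_k(B)$ and each summand is a continuous convex function of $t_k$, both functions satisfy Definition 1, and (a) holds. The series for $F_1$ converges uniformly, which gives (b).

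Now $F_1+F_2\ge0$ with equality at $X$, so $0\in\partial(F_1+F_2)(X)$. Suppose that $g\in\partial F_1(X)$, and cut $I_k$ into $2^k$ equal intervals $J$. For each of them,

$$\int_Jg\,d\mu\ge-F_1(X\setminus J)=2^{-k}.$$

Hence $\int_{I_k}g\,d\mu\ge1$ for every $k$, which is impossible for $g\in L^1$. Thus $\partial F_1(X)$ is empty, and (1) fails.
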